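\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{remark}{\par\smallskip\textit{Remark:} }{\par\smallskip}

\newcommand{\bs}{\boldsymbol}
\newcommand{\ol}{\overline}
\newcommand{\mc}{\mathcal}
\newcommand{\VG}{V_{\mc{G}}}
\newcommand{\Vopt}{V_{\mathrm{opt}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of the Greedy Performance Guarantee for Unimodular
Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ragi, Chong, and Mittelmann on
unimodular quadratic programs (UQPs). Their theorem says that, under a trace
condition on the Hermitian matrix in the UQP, the \emph{greedy} strategy
attains at least $(1-1/e)$ of the optimal objective value. The original
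argument relies on the theory of string-submodular functions. Ours uses one
expansion of the quadratic form and the triangle inequality, and invokes no
other result. Under the same condition it yields the larger constant $5/6$,
which we show is the best possible. It also gives the tight guarantee
$M/(M+1)$ for $M$-dominant matrices.
\end{abstract}

\section{INTRODUCTION}
Radar code design and steering-vector estimation both call for optimizing a
quadratic function of complex variables whose phases are free and whose moduli
are fixed \cite{SS}. This problem, the unimodular quadratic program (UQP), is
NP-hard \cite{SS,ZH}, so it is useful to know how much a fast heuristic can
lose. In this study, we revisit that question for the greedy strategy of Ragi,
Chong, and Mittelmann \cite{RCM}.

We write $r_{ki}$ for the entries of a matrix $\bs{R}$, $\bs{s}(k)$ for the
entries of a vector $\bs{s}$, and $x^*$ for the conjugate of $x$. Empty sums
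are zero. With $\Omega=\{x\in\mathbb{C}:|x|=1\}$, the UQP for a Hermitian
matrix $\bs{R}\in\mathbb{C}^{N\times N}$ is
\begin{equation}\label{eq:uqp}
\underset{\bs{s}\in\Omega^N}{\text{maximize}}\quad \bs{s}^H\bs{R}\bs{s},
\end{equation}
and $\Vopt$ denotes its optimal value. We do not assume that $\bs{R}$ is
positive semidefinite.

The main theorem of \cite{RCM} (Theorem~3.3 there) states that the greedy
value is at least $(1-1/e)\Vopt$ when $\bs{R}$ satisfies a trace condition.
Its authors change the diagonal of $\bs{R}$, show in two lemmas that the new
objective is string submodular, appeal to a general guarantee for such
functions \cite{ZCPM}, and transfer the bound back to $\bs{R}$. We know of no
other proof in the literature. Here we compare the greedy and optimal values
directly, which removes all four steps and gives the exact worst-case
constant.

The ingredients have precedents. We use the fact that the greedy value is at
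least $\Tr(\bs{R})$, the average of the objective over $\Omega^N$. This is the
idea behind the greedy max-cut algorithm of Sahni and Gonzalez \cite{SG} and
the method of conditional expectations; a version for quadratic forms in
$\pm1$ variables is \cite[Lemma~1]{HKNP}. We also use the exactness of the
first two greedy steps, as the authors of \cite[Theorem~1]{KP} did for a
bipartite 0--1 problem. Our expansion of the objective, with the upper bound
on its terms, already occurs in the proof of \cite[Lemma~3.1]{RCM}. The
contribution of this study is to show that these elementary facts suffice, and
that the resulting bounds are tight.

Section~\ref{sec:greedy} contains the proof, a bound for $M$-dominant
matrices, and the tightness statement. Sections~\ref{sec:swap}
and~\ref{sec:app} give the consequences for the row-swap variant and for radar
codes, and Section~\ref{sec:conc} concludes.

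\section{GREEDY STRATEGY}\label{sec:greedy}
Let $\bs{R}_k$ be the leading $k\times k$ submatrix of $\bs{R}$. The greedy
method $\mc{G}$ sets $\bs{g}(1)=1$ and then, for $k=2,\ldots,N$, chooses
\begin{equation}\label{eq:greedy}
\begin{aligned}
\bs{g}(k)\in\arg\max_{x\in\Omega}\ &[\bs{g}(1),\ldots,\bs{g}(k-1),x]^H\\
&\bs{R}_k\,[\bs{g}(1),\ldots,\bs{g}(k-1),x],
\end{aligned}
\end{equation}
where brackets denote column vectors and ties are broken arbitrarily. Let
$\VG=\bs{g}^H\bs{R}\bs{g}$.

The trace condition of \cite{RCM} is expressed through the numbers
\begin{equation*}
\delta_k=\sum_{i=1}^{k-1}|r_{ki}|,\qquad
a_k=2\delta_k+4\sum_{l=k+1}^{N}\delta_l,
\end{equation*}
and the matrix $\ol{\bs{R}}$ obtained from $\bs{R}$ by putting
$a_1,\ldots,a_N$ on the diagonal. Only the trace of $\ol{\bs{R}}$ matters
here. Since $\delta_k$ has coefficient $2$ in $a_k$ and coefficient $4$ in
each of $a_1,\ldots,a_{k-1}$,
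\begin{equation}\label{eq:trace}
\Tr(\ol{\bs{R}})=\sum_{k=2}^{N}(4k-2)\delta_k .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\bs{R}$ be Hermitian with $\Tr(\ol{\bs{R}})\le\Tr(\bs{R})$. Then
\begin{equation*}
\VG\ \ge\ \frac56\,\Vopt\ \ge\ \left(1-\frac1e\right)\Vopt .
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Because $\bs{R}$ is Hermitian, every $\bs{s}\in\Omega^N$ satisfies
\begin{equation}\label{eq:expand}
\bs{s}^H\bs{R}\bs{s}=\Tr(\bs{R})+\sum_{k=2}^{N}t_k(\bs{s}),
\end{equation}
where
\begin{equation*}
t_k(\bs{s})=2\,\mathrm{Re}\left(\bs{s}(k)^*\sum_{i=1}^{k-1}
r_{ki}\,\bs{s}(i)\right)\le 2\delta_k .
\end{equation*}
When the objective in (\ref{eq:greedy}) is expanded in the same way, only
$t_k$ depends on $x$. Maximizing it over $x\in\Omega$ gives
\begin{equation}\label{eq:gain}
t_k(\bs{g})=2\left|\sum_{i=1}^{k-1}r_{ki}\,\bs{g}(i)\right| .
\end{equation}
This is nonnegative for every $k$, and for $k=2$ it equals the upper bound
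$2\delta_2$. Hence, by (\ref{eq:expand}),
\begin{equation}\label{eq:two}
\VG\ge\Tr(\bs{R}),\qquad \Vopt-\VG\le2\sum_{k=3}^{N}\delta_k .
\end{equation}
The coefficients in (\ref{eq:trace}) are at least $10$ for $k\ge3$, so
\begin{equation*}
\Vopt-\VG\le\tfrac15\Tr(\ol{\bs{R}})\le\tfrac15\Tr(\bs{R})\le\tfrac15\VG .
\end{equation*}
This is the first inequality. The second holds because $5/6>1-1/e$ and
$\Vopt\ge\VG\ge\Tr(\ol{\bs{R}})\ge0$.
\end{IEEEproof}

\begin{remark}
The direct proof also avoids a hypothesis that is left unchecked in
\cite{RCM}. The function used there is $F(A)=A^H\ol{\bs{R}}_kA$, for strings
$A\in\Omega^k$ with $k\le N$. The $(1-1/e)$ guarantees in
\cite[Corollaries~1 and~3]{ZCPM} ask for more than string submodularity.
Corollary~3 has a condition on strings longer than $N$, where $F$ is not
defined. Corollary~1 requires that adding a prefix to a string never lower its
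value, and this can fail. If $N\ge3$ and the only nonzero off-diagonal entries
are $r_{12}=r_{21}=1$, then $(a_1,a_2,a_3)=(4,2,0)$, so $F(1,1)=8$ but
$F(-1,1,1)=4$. The later bound of \cite[Theorem~2]{LVCP} needs neither
hypothesis, but for $F$ it gives the factor $F(\bs{g})/(Na_1)$, which is only
$2/N$ in this example.
\end{remark}

The inequalities (\ref{eq:two}) were obtained without the trace condition, so
they apply to other classes of matrices. Following \cite{RCM}, call $\bs{R}$
\emph{$M$-dominant} if $r_{kk}\ge M\sum_{i\ne k}|r_{ki}|$ for every $k$.

\begin{proposition}\label{prop:dom}
Let $\bs{R}$ be Hermitian and $M$-dominant, with $M>0$. Then
\begin{equation*}
\VG\ge\frac{M}{M+1}\,\Vopt .
\end{equation*}
\end{proposition}

\begin{IEEEproof}
Adding the $N$ dominance inequalities gives
$2M\sum_k\delta_k\le\Tr(\bs{R})$. By (\ref{eq:two}),
$\Vopt-\VG\le\Tr(\bs{R})/M\le\VG/M$.
\end{IEEEproof}

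For $2N$-dominant matrices, \cite[Proposition~3.4]{RCM} gives the factor
$1-\frac1e+\frac{1}{e(2N+1)}$. Its authors point out that, for $N\ge3$, this
is below the factor $\frac{2N-1}{2N+1}$ attained by every feasible vector.
Proposition~\ref{prop:dom} gives $\frac{2N}{2N+1}$, which exceeds both for
$N\ge2$. It also shows that $(e-1)$-dominance is enough for the factor
$(1-1/e)$, whatever the size of the problem.

By (\ref{eq:two}), $\mc{G}$ is optimal when $N\le2$. For every larger $N$, our
constants cannot be improved.

\begin{proposition}\label{prop:tight}
Fix $N\ge3$. The constant $5/6$ in Theorem~\ref{thm:main} cannot be increased,
even for real positive semidefinite matrices. For each $M>0$, the constant
$M/(M+1)$ in Proposition~\ref{prop:dom} cannot be increased either. Both
statements hold for every tie-breaking rule.
\end{proposition}

The proof is in the Appendix.

\section{ROW-SWAP GREEDY STRATEGY}\label{sec:swap}
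The \emph{row-swap greedy strategy} of \cite{RCM} runs $\mc{G}$ on the
original ordering of the variables and on each ordering obtained by exchanging
two of them, and keeps the best result. Its value is therefore at least $\VG$,
so the guarantees of Theorem~\ref{thm:main} and Proposition~\ref{prop:dom}
hold for it too. We make no claim that they are tight for this variant.

\section{APPLICATION EXAMPLES}\label{sec:app}
In the radar problem considered in \cite{SS,RCM}, the signal-to-noise ratio
(SNR) of a code $\bs{s}$ is proportional to $\bs{s}^H\bs{R}\bs{s}$ with
$\bs{R}=\bs{C}^{-1}\odot(\bs{p}\bs{p}^H)^*$. Here $\bs{C}$ is the disturbance
covariance, $\bs{p}\in\Omega^N$ is the temporal steering vector, and $\odot$
is the entrywise product. The matrices $\bs{R}$ and $\bs{C}^{-1}$ have the
same diagonal and the same $\delta_k$. Thus, if $\bs{C}^{-1}$ satisfies the
trace condition, then for every $\bs{p}$ the greedy code attains at least
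$5/6$ of the optimal SNR, a loss of less than $0.8$~dB.

If $\bs{C}^{-1}$ is tridiagonal, as it is for a first-order autoregressive
disturbance, no trace condition is needed. Each sum in (\ref{eq:gain}) then
has at most one nonzero term, so $t_k(\bs{g})=2\delta_k$ for all $k$ and the
greedy code is optimal.

\section{CONCLUDING REMARKS}\label{sec:conc}
We proved the greedy guarantee of \cite{RCM} from two observations: the greedy
value is at least the trace, and under the trace condition it falls short of
the optimum by at most a fifth of the trace. The resulting constant $5/6$ is
exact for every $N\ge3$. The same argument gave the exact constant $M/(M+1)$
for $M$-dominant matrices.

\appendix[Proof of Proposition~\ref{prop:tight}]
For $M>0$ and $\epsilon>0$, consider the $M$-dominant matrix
\begin{equation*}
\bs{R}=\begin{bmatrix}
M(1+\epsilon)&\epsilon&1\\
\epsilon&M(1+\epsilon)&-1\\
1&-1&2M
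\end{bmatrix},
\end{equation*}
whose trace is $M(4+2\epsilon)$. Since $\epsilon>0$, the greedy method must
take $\bs{g}(2)=\bs{g}(1)=1$. Then $t_2(\bs{g})=2\epsilon$, and
$t_3(\bs{g})=0$ for any choice of $\bs{g}(3)$. The vector $\bs{s}=[1,-1,1]$
has $t_2(\bs{s})=-2\epsilon$ and $t_3(\bs{s})=4$. By (\ref{eq:expand}), for
$\epsilon<1$,
\begin{equation*}
\frac{\VG}{\Vopt}\le
\frac{M(4+2\epsilon)+2\epsilon}{M(4+2\epsilon)+4-2\epsilon},
\end{equation*}
and the right side tends to $M/(M+1)$ as $\epsilon\to0$.

Now take $M=5$, so that the limit is $5/6$. The matrix is real, symmetric, and
diagonally dominant with a positive diagonal, hence positive semidefinite.
Since $\delta_2=\epsilon$ and $\delta_3=2$, it satisfies the trace condition:
\begin{equation*}
\Tr(\ol{\bs{R}})=20+6\epsilon\le20+10\epsilon=\Tr(\bs{R}).
\end{equation*}

For $N>3$, append zero rows and columns. This preserves $M$-dominance,
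positive semidefiniteness, both traces, $\VG$, and $\Vopt$.
\hfill$\blacksquare$

\end{document}
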